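\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gl}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf The Optimal Order of Robustness for Distinguishability of Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} Lou characterized the distinguishability of two linear control systems by a rank condition. We determine, up to absolute constants, how robustly this condition can hold. Let the systems have $n_1$ and $n_2$ states, $m$ inputs, $k>m$ outputs, and system matrices of spectral norm at most one. Put
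\[
\Phi_i=\min\Big\{1,\ \sqrt{k/n_i},\ \sqrt{(k-m)(n_1+n_2)}\big/n_i\Big\}.
\]
Every such pair can be made indistinguishable by a real perturbation of the $i$-th system alone, of norm at most $6\Phi_i$. Conversely, in all these dimensions we construct a pair which withstands simultaneous perturbations of norms $c\Phi_1$ and $c\Phi_2$, where $c>0$ is an absolute constant.
\end{quote}

\section{Introduction}

Let two modes of a switched system be given by ($i=1,2$)
\begin{equation}\label{sys}
S_i:\quad
\begin{cases}
\dot x_i(t)=A_ix_i(t)+B_iu(t),\\
y_i(t)=C_ix_i(t)+G_iu(t),
\end{cases}
\end{equation}
with real coefficients, $x_i(t)\in\IR^{n_i}$, $u(t)\in\IR^m$ and $y_i(t)\in\IR^k$. Here $n_1,n_2,k\ge1$ and $m\ge 0$. Denote
\[
M_i=\begin{pmatrix}A_i&B_i\\ C_i&G_i\end{pmatrix},\qquad N=n_1+n_2,\qquad r=k-m .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The pair is called \emph{normalized} if $\|M_1\|,\|M_2\|\le1$.

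Whether the output reveals the active mode was studied in \cite{VCSS} for systems without inputs. For systems with inputs, Lou and Si \cite{LS} introduced the following notion.

\begin{Definition}[distinguishability]
The pair $S_1,S_2$ is \textbf{distinguishable} on $[0,T]$ if, for inputs $u\in L^1(0,T;\IR^m)$, the outputs $y_1$ and $y_2$ agree on $[0,T]$ only when $x_1(0)=0$, $x_2(0)=0$ and $u=0$.
\end{Definition}

Lou \cite[\S4]{Lou} proved the next criterion, which for $m=0$ is the Hautus test.

\begin{Theorem}\label{lou}
For any $T>0$, the pair $S_1,S_2$ fails to be distinguishable on $[0,T]$ if and only if there are $\Gl\in\IC$ and a non-zero complex vector $(x_1,x_2,u)$ such that
\begin{equation}\label{crit}
A_ix_i+B_iu=\Gl x_i\quad(i=1,2),\qquad C_1x_1+G_1u=C_2x_2+G_2u .
\end{equation}
\end{Theorem}

The system \eqref{crit} has $r$ more equations than unknowns, and one spare output ($r=1$) is enough for the criterion to be met, however many states there are. But the criterion presumes exact coefficients. To see how far it can be strengthened, we allow errors.

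\begin{Definition}[tolerance]\label{tol}
Let $\eps_1,\eps_2\ge0$. The pair $S_1,S_2$ \textbf{tolerates} $(\eps_1,\eps_2)$ if the systems with matrices $M_1+\Delta_1$ and $M_2+\Delta_2$ are distinguishable for all real $\Delta_i$ with $\|\Delta_i\|\le\eps_i$.
\end{Definition}

Only the case $k>m$ is of interest. If $k<m$, then \eqref{crit} always has a non-zero solution. If $k=m$, an arbitrarily small change of either system makes $G_1-G_2$ invertible. The determinant of \eqref{crit} then has degree $N$ in $\Gl$, and so has a root.

The closest earlier work concerns the distance of one given system from a rank defect. Eising \cite{Eis} gave a formula for the distance to uncontrollability. Real and structured versions are treated in \cite{HD} and \cite{KK}, transmission zeros in \cite{LD}, and computable bounds for a given rectangular pencil in \cite{Bol}; see \cite[\S8]{NP} for a recent account. For the chain of $n$ integrators the distance is $\sin(\pi/(n+1))$, see \cite[Lemma B.1]{TP}. Distinguishability under disturbance signals is studied in \cite{MPCD}. To our knowledge, the best tolerance that the dimensions permit has not been determined, even for the observability of a single system.

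In this paper we show that, for $k>m$, it is governed by
\begin{equation}\label{Phi}
\Phi_i=\min\bigg\{1,\ \sqrt{\frac{k}{n_i}},\ \frac{\sqrt{(k-m)(n_1+n_2)}}{n_i}\bigg\}.
\end{equation}
No normalized pair tolerates $\eps_i>6\Phi_i$, even if the other system is known exactly, while some normalized pair tolerates $(c\Phi_1,c\Phi_2)$ (Theorem \ref{main}). The constant $c>0$ is absolute. We do not try to optimize either constant.

Two consequences may be noted. If both systems are subject to errors of a fixed small size, the number of spare outputs must grow linearly with the number of states. If only $S_1$ is subject to such errors, one spare output can still suffice when there are enough inputs, but then the order of $S_2$ must be \emph{quadratic} in that of $S_1$.

\section{Properties of Rectangular Pencils and a Discrete Sobolev Norm}

This section collects three tools. Throughout the paper, $a\lesssim b$ and $a=O(b)$ mean that $|a|$ is at most an absolute constant times $b$. Area measure on $\IC$ is denoted by $d\sigma$.

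The first lemma says that a nearly square pencil must have small singular values somewhere. Its starting point, that the order of a system is the integral of a curvature, goes back to Martin and Hermann \cite{MH}. The comparison of a trace with multiplicity times area is in the spirit of the Berger--Shaw inequality \cite{BS}. We need a form which sees one block of the state and counts the small singular values.

\begin{Lemma}\label{pencil}
Let $1\le n\le N\le d$, $r\ge0$, $\gamma\ge1$ and $\eps>0$. Let $T(\Gl)=M-\Gl E$ be a $(d+r)\times d$ pencil, where $E=\operatorname{diag}(I_n,\gamma^2I_{N-n},0)$. Suppose that the first $n$ rows of $M$ form a matrix of norm at most $1$, and so do the first $n$ columns. Let $\nu(\Gl)$ be the number of eigenvalues of $T(\Gl)^*T(\Gl)$ below $\eps^2$, with multiplicity. Then
\begin{equation}\label{area}
\frac{n^2}{N}\le\frac{1+\eps^{-2}}{\pi}\int_\IC\big(r+2\nu(\Gl)\big)\min\{1,4|\Gl|^{-4}\}\,d\sigma .
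\end{equation}
\end{Lemma}

\begin{proof}
Fix $\kappa>1+\eps^{-2}$. Choose a smooth function $\varphi$ with $0\le\varphi'\le\kappa$ which vanishes in a neighbourhood of $(-\infty,0]$ and equals $1$ on $[\eps^2/(1+\eps^2),\infty)$. Put
\[
\chi(s)=\varphi\Big(\frac s{1+s}\Big),\qquad h(s)=\frac{\chi(s)}s,\qquad L(\Gl)=h(T^*T)\,T^*,
\]
where $h(0)=0$. For a constant $(d+r)\times d$ matrix $X$, let $f_X(\Gl)=-\tr(L(\Gl)X)$.

\textbf{Step 1: the derivative of $f_X$.} Fix $\Gl$ and take orthonormal bases $(v_b)_{b\le d}$ and $(u_a)_{a\le d+r}$ with $Tv_b=\sqrt{s_b}\,u_b$. Put $s_a=0$ for $a>d$, and $X_{ab}=u_a^*Xv_b$. Write $h[s,t]=(h(s)-h(t))/(s-t)$ and $h[s,s]=h'(s)$. By the Daleckii--Krein formula \cite[\S V.3]{Bha}, the map $H\mapsto h(H)$ is $C^1$ on Hermitian matrices, and in an eigenbasis of $H$ its derivative is entrywise multiplication by the divided differences of $h$ at the eigenvalues. With $\bar\partial=\partial/\partial\bar\Gl$ we have $\bar\partial T=0$ and $\bar\partial T^*=-E^*$. Hence
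\[
\bar\partial f_X=\sum_{a,b}\big(h(s_b)+s_ah[s_a,s_b]\big)X_{ab}\overline{E_{ab}}=\cQ(X,E),
\qquad
\cQ(X,X'):=\sum_{a,b}\chi[s_a,s_b]X_{ab}\overline{X'_{ab}} .
\]
The form $\cQ$ depends on $\Gl$. It is positive semidefinite because $\chi$ is nondecreasing.

\textbf{Step 2: the behaviour at infinity.} For $j\in\{n,N\}$, let $J_j$ be the projection of $\IC^d$ onto the first $j$ coordinates. Since $-\Gl E=T-M$ and $LT=\chi(T^*T)$,
\[
\Gl f_{EJ_j}(\Gl)=j-\tr\big(J_j(I-\chi(T^*T))\big)-\tr(J_jLM).
\]
From $|\Gl||J_jv|\le|\Gl||Ev|\le|Tv|+\|M\||v|$ we get $\|J_j(I+T^*T)^{-1/2}\|\to0$ as $|\Gl|\to\infty$. The functions $\sqrt{1+s}\,(1-\chi(s))$ and $\sqrt{s(1+s)}\,h(s)$ are bounded on $[0,\infty)$. So both traces tend to $0$, and Green's formula gives
\[
\frac1\pi\int_{|\Gl|<t}\cQ(EJ_j,E)\,d\sigma=\frac1{2\pi \mathrm i}\oint_{|\Gl|=t}f_{EJ_j}\,d\Gl\longrightarrow j\qquad(t\to\infty).
\]
Put $E_1=EJ_n$ and note that $EJ_N=E$. The Cauchy--Schwarz inequality now yields
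\begin{equation}\label{CS}
n^2\le \frac N\pi\int_\IC\cQ(E_1,E_1)\,d\sigma .
\end{equation}

\textbf{Step 3: a pointwise bound.} We have $\chi[s,t]\le\kappa/((1+s)(1+t))$, and $\chi[s,t]=0$ if $s,t\ge\eps^2$. Thus the pairs $(a,b)$ which contribute to $\cQ$ lie in the union of $r+\nu$ rows and $\nu$ columns. It follows that
\[
\cQ(E_1,E_1)\le\kappa(r+2\nu)\|\widetilde E\|^2,\qquad \widetilde E=(I+TT^*)^{-1/2}E_1(I+T^*T)^{-1/2}.
\]
The first $n$ rows of $T$ show that $|\Gl||J_nv|\le|v|+|Tv|\le\sqrt2\,|(I+T^*T)^{1/2}v|$. Therefore
\[
\|J_n(I+T^*T)^{-1/2}\|\le\min\{1,\sqrt2/|\Gl|\}.
\]
The first $n$ columns give the same bound for $\|(I+TT^*)^{-1/2}E_1\|$. As $E_1=E_1J_n$, we obtain $\|\widetilde E\|^2\le\min\{1,4|\Gl|^{-4}\}$. Insert this in \eqref{CS} and let $\kappa$ decrease to $1+\eps^{-2}$.
\end{proof}

The second tool is the classical commutation relation of the creation operator.

\begin{Lemma}\label{fock}
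For $n\ge0$ and $r\ge1$ there are $F\in\IR^{n\times n}$ and $H\in\IR^{r\times n}$ with $\big\|\binom FH\big\|\le1$ and
\[
|w|^2\le\lceil n/r\rceil\big(|(F-\Gl I)w|^2+|Hw|^2\big),\qquad\forall\,\Gl\in\IC,\ w\in\IC^n .
\]
\end{Lemma}

\begin{proof}
Let first $r=1$ and $n\ge 1$. On finitely supported sequences define $Ve_j=\sqrt{j/n}\,e_{j+1}$, $j\ge1$. Then $V^*V-VV^*=I/n$, so
\[
|(V-\Gl I)w|^2=|(V^*-\bar\Gl I)w|^2+|w|^2/n .
\]
Take for $\binom FH$ the matrix of $V:\IC^n\to\IC^{n+1}$. In general, take the direct sum of $r$ such blocks, possibly without states, each of order at most $\lceil n/r\rceil$.
\end{proof}

The third tool is a norm for functions on the grid
\[
\Omega=\{20(a+b\,\mathrm i):\ a,b\in\IZ,\ |a|,|b|\le R\},
\]
where $R\ge1$ is an integer. The grid will carry the poles of our example. The $\ell^2$ norm is unsuitable, because $\sum_{\om\ne0}|\om|^{-2}$ grows like $\log R$. We use instead a discrete Gagliardo--Slobodeckij norm and its dual:
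\[
\|x\|_W^2=\sum_{\om\ne\om'}\frac{|x_\om-x_{\om'}|^2}{|\om-\om'|^3}+\frac1R\sum_\om|x_\om|^2,\qquad
\|x\|_{W'}=\max_{\|y\|_W\le1}\Big|\sum_\om x_\om y_\om\Big| .
\]
Both are Hilbert norms on $\IC^\Omega$. Products of functions are pointwise, $\|\cdot\|_p$ is the $\ell^p$ norm, $\one$ is the constant function, $\one_\om$ is the indicator of $\om$, and $(Zx)_\om=\om x_\om$.

Given $\Gl\in\IC$, fix a point $\om_0\in\Omega$ nearest to $\Gl$, and put
\begin{equation}\label{gdef}
\delta=|\Gl-\om_0|,\qquad g_{\om_0}=0,\qquad g_\om=\frac1{\Gl-\om}\quad(\om\ne\om_0).
\end{equation}
Then $\delta|g_\om|\le1$ and $|g_\om|\le2/|\om-\om_0|$. Consequently
\begin{equation}\label{gest}
\|g\|_\infty\le\frac1{10},\qquad\|g^2\|_2\le1,\qquad\|g^3\|_1\le10^{-3}\sum_{j\ge1}\frac{8j}{j^3}\le\frac1{16}.
\end{equation}

\begin{Lemma}\label{sob}
Uniformly in $R$ and $\Gl$:
\begin{enumerate}
\item[\rm(i)] $\|x\|_\infty\lesssim\|x\|_W$ and $\|x\|_{W'}\lesssim\|x\|_1$;
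\item[\rm(ii)] $\|xy\|_W\lesssim\|x\|_W\|y\|_W$ and $\|xy\|_{W'}\lesssim\|x\|_W\|y\|_{W'}$;
\item[\rm(iii)] $\|\one_{\om_0}\|_W\lesssim1$ and $\|g\|_W\lesssim1$;
\item[\rm(iv)] $\|\one\|_W\lesssim\sqrt R$, the identity maps $W\to\ell^2$ and $\ell^2\to W'$ have norm at most $\sqrt R$, and $Z$ has norm $O(R)$ on each of $W$, $\ell^2$ and $W'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Each statement about $W'$ is dual to one about $W$, so we prove the latter.

(i) Fix $\om$ and let $U_j=\{\om'\in\Omega:|\om'-\om|\le2^j\}$ for $0\le j\le j_*$, where $j_*$ is the first index with $U_j=\Omega$. Then $U_0=\{\om\}$ and $|U_j|\gtrsim4^j$. If $\alpha_j$ is the mean of $x$ on $U_j$, then
\[
|\alpha_j-\alpha_{j+1}|^2\le\frac1{|U_j||U_{j+1}|}\sum_{\om'\in U_j,\ \om''\in U_{j+1}}|x_{\om'}-x_{\om''}|^2\lesssim2^{-4j}2^{3j}\|x\|_W^2 .
\]
Also $|\alpha_{j_*}|^2\le\|x\|_2^2/|\Omega|\le\|x\|_W^2$. Taking square roots and summing over $j$ bounds $x_\om=\alpha_0$.

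(ii) Use (i) and $|x_\om y_\om-x_{\om'}y_{\om'}|\le\|x\|_\infty|y_\om-y_{\om'}|+\|y\|_\infty|x_\om-x_{\om'}|$.

(iii) The first bound holds because $\sum_{\om\ne\om_0}|\om-\om_0|^{-3}\lesssim1$. For the same reason the pairs containing $\om_0$ contribute $O(1)$ to $\|g\|_W^2$. The other pairs contribute
\[
\sum_{\om\ne\om'}\frac{|g_\om|^2|g_{\om'}|^2}{|\om-\om'|}\le\|g^2\|_{6/5}^2\Big(\sum_{0\ne\om\in20\IZ[\mathrm i]}|\om|^{-3}\Big)^{1/3}\lesssim1,
\]
by Young's inequality. Finally, $\|g\|_2^2/R\lesssim\log(2R)/R\lesssim1$.

(iv) Only the bound for $Z$ on $W$ needs an argument. We have
\[
|\om x_\om-\om'x_{\om'}|\le|\om||x_\om-x_{\om'}|+|\om-\om'||x_{\om'}|,\qquad \sum_{\om:\,\om\ne\om'}|\om-\om'|^{-1}\lesssim R .
\]
Hence $\|Zx\|_W^2\lesssim R^2\|x\|_W^2+R\|x\|_2^2\lesssim R^2\|x\|_W^2$.
\end{proof}

\section{Main Results}

From now on $k>m$. By Theorem \ref{lou}, multiplying both $M_1$ and $M_2$ by one positive number does not affect distinguishability. We begin with the bound valid for every pair.

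\begin{Lemma}\label{upper}
For any $S_1,S_2$ there is a real matrix $\Delta_1$ of rank at most two, with $\|\Delta_1\|_F\le6\|M_1\|\Phi_1$, such that the systems with matrices $M_1+\Delta_1$ and $M_2$ are not distinguishable.
\end{Lemma}

\begin{proof}
Let $z=(x_1,0)$ be a real unit vector. After the perturbation $-M_1zz^{\mathsf T}$, the vector $(x_1,0,0)$ solves \eqref{crit} with $\Gl=0$. This settles the cases $M_1=0$ and $6\Phi_1\ge1$. So assume that $\|M_1\|=1$ and $6\Phi_1<1$, and put $\eps=\sqrt{18}\,\Phi_1$. Then $\eps^2<1/2$, and
\begin{equation}\label{arith}
4(j+2)(1+\eps^{-2})<18j\eps^{-2}=j\,\Phi_1^{-2},\qquad j=1,2,\ldots .
\end{equation}
Note also that $\pi^{-1}\int_\IC\min\{1,4|\Gl|^{-4}\}\,d\sigma=4$.

Real perturbations are obtained as follows. Let $z$ be a complex unit vector with $z^{\mathsf T}z=0$, so that $z$ and $\bar z$ are orthonormal. Then for any complex vector $e$,
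\begin{equation}\label{real}
\Delta=-(ez^*+\bar ez^{\mathsf T})\quad\text{is real},\qquad\Delta z=-e,\qquad\|\Delta\|_F=\sqrt2\,|e| .
\end{equation}
A quadratic form on a two-dimensional complex space always has a non-trivial zero. For this reason we look for \emph{two} small singular values.

\textbf{Case 1:} $\Phi_1=\sqrt{k/n_1}$. Apply Lemma \ref{pencil} to $T(\Gl)=\binom{A_1-\Gl I}{C_1}$, with $n_1$ in the role of $n,N,d$ and $k$ in the role of $r$. By \eqref{area} and \eqref{arith}, $\nu(\Gl)\ge2$ for some $\Gl$. So there is a unit vector $x_1$ with $x_1^{\mathsf T}x_1=0$ and $|T(\Gl)x_1|\le\eps$. Take $\Delta_1$ from \eqref{real}, with $z=(x_1,0)$ and $e=T(\Gl)x_1$. Then $(x_1,0,0)$ solves \eqref{crit} for the perturbed pair, and $\|\Delta_1\|_F\le\sqrt2\,\eps=6\Phi_1$.

\textbf{Case 2:} $\Phi_1=\sqrt{rN}/n_1$. For $\gamma=1,2,\ldots$, Lemma \ref{pencil} applies with $n=n_1$ and $d=N+m$ to
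\[
T_\gamma(\Gl)=\begin{pmatrix}A_1-\Gl I&0&B_1\\0&\gamma^2(A_2-\Gl I)&\gamma B_2\\C_1&-\gamma C_2&G_1-G_2\end{pmatrix}.
\]
The counting functions $\nu_\gamma$ are bounded by $d$. By the reverse Fatou lemma, \eqref{area} therefore holds with $\limsup_\gamma\nu_\gamma$ in place of $\nu$. Since $n_1^2/N=r\Phi_1^{-2}$, \eqref{arith} shows that this upper limit is at least $2$ on a set of positive area. Fix a point $\Gl$ of that set which is not an eigenvalue of $A_2$.

For infinitely many $\gamma$ there is then a unit vector $v_\gamma=(x_\gamma,\xi_\gamma,u_\gamma)$ such that $|T_\gamma(\Gl)v_\gamma|\le\eps$ and $z_\gamma=(x_\gamma,u_\gamma)$ satisfies $z_\gamma^{\mathsf T}z_\gamma=0$. The second block row gives
\[
|(A_2-\Gl I)\gamma\xi_\gamma+B_2u_\gamma|\le\eps/\gamma .
\]
Thus $\gamma\xi_\gamma$ is bounded and $\xi_\gamma\to0$. Along a subsequence, $z_\gamma\to z=(x_1,u)$ and $\gamma\xi_\gamma\to x_2$. In the limit, $|z|=1$, $z^{\mathsf T}z=0$ and $A_2x_2+B_2u=\Gl x_2$. The other two block rows show that
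\[
e=M_1z-\begin{pmatrix}\Gl x_1\\C_2x_2+G_2u\end{pmatrix}
\]
has norm at most $\eps$. With $\Delta_1$ from \eqref{real}, the vector $(x_1,x_2,u)$ solves \eqref{crit} for the perturbed pair.
\end{proof}

We turn to the example. It is assembled from systems with one input and one output, which we call stages. Let $q\ge3$ be an integer and $1\le\rho\le2$. The \emph{stage of length $q$ and radius $\rho$} has state
\[
x=(x^1,\ldots,x^q)\in W\oplus\ell^2\oplus\cdots\oplus\ell^2\oplus W',
\]
where the sum is orthogonal, and coefficients
\[
\mathbf Ax=(Zx^1,\ Zx^2+\rho x^1,\ \ldots,\ Zx^q+\rho x^{q-1}),\qquad
\mathbf b=(\rho\one,0,\ldots,0),\qquad \mathbf cx=\sum_\om x^q_\om .
\]
It has $q|\Omega|$ states and transfer function $\sum_\om(\rho/(\Gl-\om))^q$. By Lemma \ref{sob}(iv), the norms of $\mathbf A$, $\mathbf b$ and $\mathbf c$ are $O(R)$.

A stage is a real system. Indeed, the map $(x^a_\om)\mapsto(\overline{x^a_{\bar\om}})$ is an antilinear isometric involution which commutes with $\mathbf A$, fixes $\mathbf b$ and conjugates $\mathbf cx$. In an orthonormal basis of vectors fixed by this map, all three coefficients are real. We use such a basis, so the norm of the state space is the Euclidean norm $|\cdot|$.

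The next lemma says that the input of a stage determines its output stably outside the discs $|\Gl-\om|<\rho$, and that the reverse holds inside them.

\begin{Lemma}\label{stage}
Let $\Gl,s\in\IC$, let $x$ be a complex state, and put $f=(\Gl I-\mathbf A)x-\mathbf bs$ and $t=\mathbf cx$. With $\delta$ as in \eqref{gdef}, let $\theta=q$ if $\delta<10$ and $\theta=1$ otherwise. Then, uniformly in $R,q,\rho$ and $\Gl$,
\begin{align}
|t|&\lesssim(\rho/\delta)^{q-3}|s|+\sqrt\theta\,|f|\qquad\text{if }\delta\ge\rho,\label{fw}\\
|s|&\lesssim(\delta/\rho)^{q}|t|+\sqrt\theta\,|f|\qquad\quad\text{if }\delta\le\rho,\label{bw}\\
|x|&\lesssim\sqrt\theta\,(|s|+|t|)+\theta|f| .\label{st}
\end{align}
For $q=3$ and $\rho=1$ we also have $|s|\lesssim|t|+|f|$ whenever $\delta\le2$.
\end{Lemma}

\begin{proof}
With $x^0=s\one$, the definition of $f$ reads
\begin{equation}\label{rec}
(\Gl-\om)x^a_\om=\rho x^{a-1}_\om+f^a_\om,\qquad1\le a\le q .
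\end{equation}
Write $x^a=\hat x^a+\xi_a\one_{\om_0}$ with $\xi_a=x^a_{\om_0}$, and put $\phi_a=f^a_{\om_0}$. Let $\xi=(\xi_1,\ldots,\xi_q)$ and $\phi=(\phi_1,\ldots,\phi_q)$. By Lemma \ref{sob}(i) and (iii), $|\phi|\lesssim|f|$ and $|x|\lesssim|\hat x|+|\xi|$.

\textbf{Step 1: the points $\om\ne\om_0$.} Solving \eqref{rec} gives
\[
\hat x^a=(\rho g)^as+\sum_{b=1}^a(\rho g)^{a-b}gf^b .
\]
By \eqref{gest}, $\|\rho g\|_\infty\le1/5$ and $\|(\rho g)^q\|_1\le1/2$. Lemma \ref{sob} and \eqref{gest} give $\|\hat x^1\|_W\lesssim|s|+|f|$ and
\[
\|\hat x^a\|_2\lesssim5^{-a}\big(|s|+\|f^1\|_\infty\big)+\sum_{b=2}^a5^{b-a}\|f^b\|_2,\qquad2\le a\le q-1 .
\]
For the last component we have
\[
\big\|\hat x^q-(\rho g)^qs-gf^q\big\|_1\lesssim\|f^1\|_\infty+\sum_{b=2}^{q-1}5^{b-q}\|g^2\|_2\|f^b\|_2\lesssim|f| .
\]
Both $\|gf^q\|_{W'}$ and $|\sum_\om g_\om f^q_\om|$ are $O(|f|)$, by Lemma \ref{sob}(ii) and (iii). Since convolution with $(5^{-j})_{j\ge0}$ is bounded on $\ell^2$, we conclude that
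\begin{equation}\label{far}
|\hat x|\lesssim|s|+|f|,\qquad t=\xi_q+\beta s+O(|f|),\qquad\text{where }\beta=\sum_\om(\rho g_\om)^q,\quad|\beta|\le\tfrac12 .
\end{equation}

\textbf{Step 2: the point $\om_0$.} Suppose that $\delta\ge\rho$. Solving \eqref{rec} forwards from $\xi_0=s$, we find
\[
|\xi_a|\le(\rho/\delta)^a|s|+\sum_{b\le a}(\rho/\delta)^{a-b}|\phi_b| .
\]
Here $\rho/\delta\le1$, and $\rho/\delta\le1/5$ if $\delta\ge10$. Hence
\[
|\xi_q|\le(\rho/\delta)^q|s|+O(\sqrt\theta\,|\phi|),\qquad|\xi|\lesssim\sqrt\theta\,|s|+\theta|\phi| .
\]
Moreover $|\beta|\le(\rho/\delta)^{q-3}$, because $\delta|g_\om|\le1$. With \eqref{far}, this proves \eqref{fw} and \eqref{st}.

Suppose that $\delta\le\rho$, so that $\theta=q$. Solving \eqref{rec} backwards, we find
\begin{equation}\label{back}
|\xi_a|\le(\delta/\rho)^{q-a}|\xi_q|+\sqrt q\,|\phi|,\qquad0\le a\le q .
\end{equation}
By \eqref{far}, $|\xi_q|\le|t|+|\beta||s|+O(|f|)$, and \eqref{st} follows. By \eqref{gest}, $(\delta/\rho)^q|\beta|\le\sum_\om(2|g_\om|)^3\le1/2$. So in \eqref{back} with $a=0$ the term containing $\beta$ can be absorbed on the left. This gives \eqref{bw}.

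Finally, let $q=3$ and $\rho=1$. The vectors $2^ax^a$ and $2^af^a$ satisfy \eqref{rec} with $\rho=2$, and \eqref{bw} gives the last assertion.
\end{proof}

We now distribute stages between two systems in such a way that equality of the outputs connects the stages in series. Let $p\ge1$ and $K\ge3$ be integers, and put $q=Kp+3$. For $j=1,\ldots,p$, let
\begin{itemize}
\item stage $2j-1$ have length $3$ and radius $1$;
\item stage $2j$ have length $q$ and radius $\rho_j=2^{j/p}$.
\end{itemize}
Stage $l$ receives the input $u_l$ and produces $t_l$. Put $t_0=0$ and $u_{2p+1}=0$. The first system consists of the odd stages and the second of the even stages. Both have the inputs $u_1,\ldots,u_{2p}$. Their outputs, indexed by $l=0,\ldots,2p$, are
\[
(y_{1,l},\,y_{2,l})=\begin{cases}(t_l-u_{l+1},\ 0),&l\text{ odd},\\(-u_{l+1},\ -t_l),&l\text{ even}.\end{cases}
\]
Thus $Y=y_1-y_2$ has the entries $Y_l=t_l-u_{l+1}$. We call this pair a \emph{cascade}. It has one spare output, and its system matrices have norm $O(R)$. The radii are staggered so that, at any $\Gl$, all but at most two of the long stages are strongly contracting in one direction or the other. This prevents errors from accumulating.

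\begin{Lemma}\label{cascade}
There is an absolute constant $K$ with the following property. For $\Gl\in\IC$ and complex vectors $x_1,x_2,u$, put $f_i=(\Gl I-A_i)x_i-B_iu$, and let $Y$ be the output difference of the cascade at $(x_1,x_2,u)$. Then, uniformly in $p$, $R$ and $\Gl$,
\begin{equation}\label{c1}
|u|+|x_1|+q^{-1/2}|x_2|\lesssim|f_1|+q^{1/2}|f_2|+|Y| .
\end{equation}
If $\delta\ge10$, and $Y=(Y^-,Y^+)$ with $Y^+=Y_{2p}$, then also
\begin{equation}\label{c2}
|u|+|x_1|+|x_2|+|Y^+|\lesssim|f_1|+|f_2|+|Y^-| .
\end{equation}
\end{Lemma}

\begin{proof}
Let $f_{(l)}$ be the part of $f_1$ or $f_2$ belonging to stage $l$. Let $\theta=q$ if $\delta<10$ and $\theta=1$ otherwise. Put $a_j=|u_{2j+1}|$ for $0\le j\le p$, and
\[
e_0=|Y_0|,\qquad e_j=|f_{(2j-1)}|+\sqrt\theta\,|f_{(2j)}|+|Y_{2j-1}|+|Y_{2j}|\quad(1\le j\le p).
\]
Then $a_0=e_0$ and $a_p=0$.

If $\rho_j\le\delta$, then $\delta\ge1$, and we apply \eqref{fw} to stage $2j-1$ and then to stage $2j$. If $\rho_j>\delta$, then $\delta\le2$, and we apply \eqref{bw} to stage $2j$ and then the last assertion of Lemma \ref{stage} to stage $2j-1$. We obtain
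\begin{align}
a_j&\le K_0\big((\rho_j/\delta)^{Kp}a_{j-1}+e_j\big)\qquad\text{if }\rho_j\le\delta,\label{r1}\\
a_{j-1}&\le K_0\big((\delta/\rho_j)^{Kp}a_j+e_j\big)\qquad\quad\text{if }\rho_j>\delta,\label{r2}
\end{align}
where $K_0$ is absolute and does not depend on $K$. In both cases the first of the two steps gives $|u_{2j}|\lesssim a_{j-1}+a_j+e_j$.

Fix $K\ge3$ with $K_02^{-K}\le1/2$. Let $j_0$ be the number of indices $j\in\{1,\ldots,p\}$ with $\rho_j\le\delta$. Consecutive radii have ratio $2^{1/p}$, so
\[
a_j\le\tfrac12a_{j-1}+K_0e_j\quad(1\le j<j_0),\qquad
a_{j-1}\le\tfrac12a_j+K_0e_j\quad(j_0+1<j\le p).
\]
Starting from $a_0$ and from $a_p$, these recursions give $\sum_{j\ne j_0}a_j^2\lesssim\sum e_j^2$. If $j_0\ge1$, then $a_{j_0}\le K_0(a_{j_0-1}+e_{j_0})$ by \eqref{r1}; if $j_0=0$, then $a_{j_0}=e_0$. Therefore
\[
\Big(\sum_{l=1}^{2p+1}|u_l|^2\Big)^{1/2}\lesssim|f_1|+\sqrt\theta\,|f_2|+|Y| .
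\]
Now use $|t_l|\le|u_{l+1}|+|Y_l|$ and sum the squares of \eqref{st} over the stages. This bounds $|x_1|+\theta^{-1/2}|x_2|$ by the same right-hand side. As $\theta\le q$, we get \eqref{c1}.

If $\delta\ge10$, then $\theta=1$ and $j_0=p$. Only \eqref{r1} has been used, and it does not rely on the convention $u_{2p+1}=0$. We may therefore repeat the argument with $u_{2p+1}=t_{2p}=Y^+$, which replaces $Y_{2p}$ by $0$. This gives \eqref{c2}.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{main}
There is an absolute constant $c>0$ such that the following holds for all $n_1,n_2\ge1$ and $k>m\ge0$, with $\Phi_i$ given by \eqref{Phi}.
\begin{enumerate}
\item[\rm(i)] If a pair tolerates $(\eps_1,\eps_2)$, then $\eps_i\le6\|M_i\|\Phi_i$ for $i=1,2$.
\item[\rm(ii)] There is a normalized pair which tolerates $(c\Phi_1,c\Phi_2)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
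(i) This follows from Lemma \ref{upper} and symmetry.

(ii) We may assume that $n_1\le n_2$. Put $\psi=\min\{1,\sqrt{r/N}\}$. Then
\begin{equation}\label{psi}
\psi\le\Phi_2\le\Phi_1,\qquad\Phi_2\le2\psi .
\end{equation}

\textbf{Step 1: the parameters.} With $K$ from Lemma \ref{cascade}, let
\[
R=\lceil K/\Phi_1\rceil,\qquad p=\Big\lfloor\frac{n_1}{3r|\Omega|}\Big\rfloor,\qquad q=Kp+3 .
\]
Then $K\le R\Phi_1\le2K$ and $4R^2\le|\Omega|\le9R^2$. The second and third terms of \eqref{Phi} give, respectively,
\[
pr\le\frac{n_1\Phi_1^2}{12}\le\frac k{12},\qquad pR\le\frac{n_1\Phi_1}{12Kr}\le\frac1{12K}\sqrt{\frac Nr}.
\]
If $p\ge1$, it follows that $(2p+1)r\le k$. Since $q\le2Kp$, it also follows that $qR\le\frac16\sqrt{N/r}$, and hence $pqr|\Omega|\le9r(qR)^2\le N/4\le n_2$. So, whether or not $p=0$,
\[
m-2pr\ge0,\qquad n_1':=n_1-3pr|\Omega|\ge0,\qquad n_2':=n_2-pqr|\Omega|\ge0 .
\]
Put $Q_i=\max\{1,\lceil n_i'/r\rceil^{1/2}/R\}$. We have $n_1'<3r|\Omega|$, $\lceil n_2'/r\rceil\le2\psi^{-2}$ and $R\psi\le2K$. Therefore
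\begin{equation}\label{par}
Q_1R\Phi_1\lesssim1,\qquad Q_2R\psi\lesssim1,\qquad qR\psi\lesssim1 .
\end{equation}
For the last bound we used $qR\le\sqrt{N/r}$ if $p\ge1$, and $q=3$ if $p=0$.

\textbf{Step 2: the pair.} Take the direct sum of $r$ cascades. When $p=0$, a cascade is understood to have no states, no inputs and one zero output. Add $m-2pr$ further inputs and as many outputs. On these outputs $S_1$ reproduces the new inputs and $S_2$ gives zero. We call the resulting pair the \emph{core}. It has $m$ inputs and $k$ outputs. Let $Y^+\in\IC^r$ collect the last output differences of the $r$ cascades, and let $Y^-$ collect all the others. Adding squares shows that the core satisfies \eqref{c1} and \eqref{c2}.

To supply the missing states, take $F_i,H_i$ from Lemma \ref{fock} with $n=n_i'$. Adjoin to $S_i$ the equation
\[
\dot w_i=(\mu_iI+RF_i)w_i,\qquad\mu_1=100R,\quad\mu_2=-100R,
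\]
and add $RH_iw_i$ to the $r$ outputs of $S_i$ that make up $Y^+$. The pair now has the required dimensions, and $\|M_i\|\lesssim R$. The discs $D_i=\{|\Gl-\mu_i|\le2R\}$ are disjoint, and $\delta\ge10$ on both of them.

\textbf{Step 3: the tolerance.} Let $\eps_1=c_0R\Phi_1$ and $\eps_2=c_0R\psi$, where $c_0$ is a small absolute constant. Suppose that perturbations with $\|\Delta_i\|\le\eps_i$ destroy distinguishability. By Theorem \ref{lou} there are $\Gl$, $y$ and vectors $z_i=(x_i,w_i,u)$, not both zero, such that
\[
M_iz_i-(\Gl x_i,\Gl w_i,y)=-\Delta_iz_i,\qquad i=1,2 .
\]
Here $x_i$ is the state of the core. Put $\eta_i=\eps_i|z_i|$ and $\eta=\eta_1+\eta_2>0$. With $f_i$ and $Y$ computed for the core, we have
\begin{equation}\label{res}
\begin{gathered}
|f_i|\le\eta_i,\qquad|((\mu_i-\Gl)I+RF_i)w_i|\le\eta_i,\\
|Y^-|\le\eta,\qquad|Y^++RH_1w_1-RH_2w_2|\le\eta .
\end{gathered}
\end{equation}
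In particular, $R|w_i|\le\eta_i$ whenever $\Gl\notin D_i$.

\textbf{Case 1:} $\Gl\notin D_1\cup D_2$. Then $|Y|\lesssim\eta$. By \eqref{c1} and \eqref{par},
\[
|z_1|+q^{-1/2}|z_2|\lesssim\eps_1|z_1|+q^{1/2}\eps_2|z_2|\lesssim c_0\big(|z_1|+q^{-1/2}|z_2|\big).
\]
This is impossible if $c_0$ is small enough.

\textbf{Case 2:} $\Gl\in D_i$. Let $j$ be the other index, so that $R|w_j|\le\eta$. By \eqref{c2},
\[
|u|+|x_1|+|x_2|+|Y^+|\lesssim\eta .
\]
Then \eqref{res} gives $R|H_iw_i|\lesssim\eta$. Lemma \ref{fock}, applied at $(\Gl-\mu_i)/R$, gives $|w_i|\lesssim Q_i\eta$. Thus $|z_1|\lesssim Q_1\eta$ and $|z_2|\lesssim Q_2\eta$. By \eqref{par},
\[
\eta\lesssim(\eps_1Q_1+\eps_2Q_2)\eta\lesssim c_0\eta,
\]
which is again impossible for small $c_0$.

So the pair tolerates $(c_0R\Phi_1,c_0R\psi)$. Divide both system matrices by a sufficiently large absolute multiple of $R$, and use \eqref{psi}.
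\end{proof}

Thus the set of tolerances achieved by normalized pairs lies between the rectangles $[0,c\Phi_1]\times[0,c\Phi_2]$ and $[0,6\Phi_1]\times[0,6\Phi_2]$. In particular, knowing one system exactly improves the best tolerance of the other by at most a constant factor.

\begin{Corollary}[equal errors]\label{equal}
Let $0<\eps\le c$, and let $n_1,n_2,m$ be given. The least $k$ for which some normalized pair tolerates $(\eps,\eps)$ satisfies
\[
\Big\lceil\frac{\eps^2(n_1+n_2)}{144}\Big\rceil\le k-m\le\Big\lceil\frac{\eps^2(n_1+n_2)}{c^2}\Big\rceil .
\]
\end{Corollary}

\begin{proof}
We saw in \S1 that $k>m$ is necessary. By Theorem \ref{main} and \eqref{psi}, the condition $\eps\le12\psi$ is necessary and the condition $\eps\le c\psi$ is sufficient.
\end{proof}

\begin{Corollary}[one spare output]
Let $k=m+1$ and $0<\eps\le c$. If $\|M_1\|\le1$ and the pair tolerates $(\eps,0)$, then, whatever the norm of $M_2$,
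\[
k\ge\frac{\eps^2n_1}{36},\qquad n_1+n_2\ge\frac{\eps^2n_1^2}{36}.
\]
Conversely, if these inequalities hold with $c^2$ in place of $36$, then some normalized pair tolerates $(\eps,0)$.
\end{Corollary}

\begin{proof}
The first part follows from $\eps\le6\Phi_1$. The hypotheses of the second part give $\eps\le c\Phi_1$.
\end{proof}

For example, let $n_1=m=n$ and $k=n+1$. Among normalized pairs, the best tolerance of $S_1$ has order $n^{-1/2}$ for $n_2\le n$, order $\sqrt{n_2}/n$ for $n\le n_2\le n^2$, and order $1$ for $n_2\ge n^2$.

\section{Generalization}

The same orders hold for another measure of the error, and within a smaller class of systems.

\begin{Theorem}
Theorem \ref{main} remains true if the perturbations in Definition \ref{tol} are measured in the Frobenius norm. Moreover, with $c/8$ in place of $c$, both systems in part {\rm(ii)} can be taken asymptotically stable, observable and, if $m\ge1$, controllable.
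\end{Theorem}

\begin{proof}
The first assertion follows from Lemma \ref{upper} and $\|\Delta\|\le\|\Delta\|_F$. For the second, replace each $A_i$ by $A_i-2I$, which only translates $\Gl$ in \eqref{crit}, and then divide both system matrices by $4$. The new systems are asymptotically stable and have norm at most $3/4$, and they tolerate $(c\Phi_1/4,c\Phi_2/4)$. If $m\ge1$, controllable systems are dense. So a sufficiently small perturbation achieves controllability while keeping stability, normalization and half of the tolerance. Observability follows from Theorem \ref{lou}.
\end{proof}

We close with the case of a single system. For $A\in\IR^{n\times n}$ and $C\in\IR^{k\times n}$, let $d_\IR(C,A)$ and $d_\IC(C,A)$ be the least spectral norms of a real, respectively complex, perturbation of $\binom AC$ which makes the system unobservable.

\begin{Theorem}
Let $1\le k\le n$. With the suprema taken over all real $A,C$ such that $\big\|\binom AC\big\|\le1$,
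\[
\lceil n/k\rceil^{-1/2}\le\sup d_\IC(C,A)\le\sup d_\IR(C,A)\le6\sqrt{k/n}.
\]
By transposition, the same bounds hold for the distance to uncontrollability with $k$ inputs.
\end{Theorem}

\begin{proof}
The first inequality follows from Lemma \ref{fock} with $r=k$ and the Hautus test. The second is clear. The third is trivial if $6\sqrt{k/n}\ge1$. Otherwise it is Case 1 in the proof of Lemma \ref{upper}, which uses only the bound $\big\|\binom{A_1}{C_1}\big\|\le1$ and perturbs only $A_1$ and $C_1$.
\end{proof}

\end{document}
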